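\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf A square-root threshold for uniqueness in Poisson's equation for Markov chains of $GI/G/1$-type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Liu and Zhao proved that their matrix solution of Poisson's equation is unique, up to constants, among $\bpi$-integrable matrices when $\mathbb E_{\bpi}[\tau_i]<\infty$. We ask when both restrictions can be removed. Consider an irreducible positive recurrent chain of $GI/G/1$-type whose upward jump probabilities are all comparable with a nonincreasing subexponential sequence $w$. If the repeating blocks do not sum to a stochastic matrix, as in queues with negative customers, both can be removed. If they do, and the jumps have a finite mean and negative drift, both can be removed provided that $w_n\ge e^{-C\sqrt n}$. This bound is best possible. For every $\omega(n)\to\infty$ we construct a scalar chain of $M/G/1$-type with infinitely many linearly independent solutions. Its jump law $a$ is nonincreasing and subexponential, has finite moments of all orders, and satisfies $a_n\ge e^{-\omega(n)\sqrt n}$ for large $n$.
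\vskip 0.2cm
\noindent\textbf{Keywords:} Markov chains of $GI/G/1$-type, Poisson's equation, uniqueness, subexponential sequences, negative customers
\vskip 0.2cm
\noindent\textbf{AMS Subject Classification:} 60J10, 60K25, 30D15.
\end{abstract}

\section{Introduction}

Let $\mathbf\Phi$ be an irreducible and positive recurrent Markov chain on a countable set, with transition matrix $P$, invariant probability vector $\bpi$ and return times $\tau_i$. Write $\be$ for the column vector of ones. The matrix form of Poisson's equation is
\begin{equation}\label{poisson}
(I-P)X=I-\be\bpi^T .
\end{equation}
The only requirement that we place on a solution is that the series in $PX$ converge absolutely. A vector $f$ is \emph{harmonic} if $P|f|<\infty$ and $Pf=f$. Two solutions of \eqref{poisson} differ by a matrix with harmonic columns.

Liu, Liu and Zhao \cite[Theorem 3.1]{LLZ} obtained a solution $\widetilde X$ by censoring. They showed that if $\mathbb E_{\bpi}[\tau_i]<\infty$, then the solutions with $\bpi^T|X|<\infty$ are the matrices $\widetilde X+\be\boldsymbol\beta^T$. Other uniqueness results also restrict the size of the solution, through integrability, a weighted norm or uniform integrability; see \cite{GM,BS,GI}. In general some restriction is needed. Glynn and Infanger \cite[Example 1]{GI} found infinitely many independent solutions on a union of infinitely many birth-death rays. Bini et al.\ \cite{BDLM} described all solutions for quasi-birth-and-death processes, where the additional ones grow exponentially. Heavy-tailed jumps exclude such growth, so one may expect them to restore uniqueness.

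The corresponding question on the whole space is the Liouville problem for L\'evy operators. Extending work of Fall and Weth \cite{FW}, Grzywny and Kwa\'snicki \cite[Corollary 1.8]{GK} proved a Liouville theorem with no growth restriction when the jump density is comparable with a power, possibly with a logarithmic factor. They also constructed a random walk on $\mathbb Z$ with a non-constant harmonic function \cite[Theorem 4.2]{GK}. Its jump law is lacunary, hence neither monotone nor a subexponential sequence. Berger et al.\ \cite{BSSS} treated solutions bounded by a submultiplicative weight of Beurling--Domar type, and showed under suitable assumptions on the symbol that they extend to entire functions. We know of no earlier result that decides uniqueness for the class of monotone subexponential jump laws.

We study this question for chains of $GI/G/1$-type. The levels $0,1,2,\dots$ have $m<\infty$ phases each, and
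\[
P=\left[\begin{array}{cccc}
B_0&B_1&B_2&\cdots\\ B_{-1}&A_0&A_1&\cdots\\ B_{-2}&A_{-1}&A_0&\cdots\\ \vdots&\vdots&\vdots&\ddots
\end{array}\right].
\]
The matrix $A=\sum_{k\in\mathbb Z}A_k$ need not be stochastic. It is not for the $MAP/G/1$ queue with negative customers in \cite[Section 5]{LLZ}.

Our first result, Theorem \ref{thm-unique}, assumes that every entry of $A_k$ is comparable, as $k\to\infty$, with a nonincreasing subexponential sequence $w_k$. It states that the matrices $\widetilde X+\be\boldsymbol\beta^T$ are the only solutions of \eqref{poisson} in two cases. In the first, $A$ is not stochastic. In the second, $A$ is stochastic, the jumps have a finite mean and negative drift, and $w_n\ge e^{-C\sqrt n}$.

Our main result, Theorem \ref{thm-example}, shows that the constant $C$ cannot be replaced by any function tending to infinity. The counterexample has one phase, moves down by at most one level, and satisfies $\mathbb E_{\bpi}[\tau_i]<\infty$. Thus the integrability restriction in \cite{LLZ} cannot be dropped even for these chains. The scale $e^{\sqrt n}$ is familiar from a theorem of Atzmon \cite{At} on operators with one-point spectrum, which we use as a starting point. Atzmon's argument covers the rates $e^{-o(\sqrt n)}$. The critical rates $e^{-C\sqrt n}$ and the counterexample require different arguments.

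Section 2 collects the factorization and the Banach algebra that we need. Section 3 proves uniqueness, Section 4 constructs the counterexample, and Section 5 lists some remaining questions.

\section{Preliminaries}

\subsection{Subexponential sequences}

We identify a sequence $u$ with the series $\sum_nu_nz^n$, so that products are convolutions. For a function $h$ on the integers, put
\[
\langle u,h\rangle=\sum_nu_nh(n),\qquad (uh)(n)=\sum_ku_kh(n+k).
\]
Thus $z$ is the shift and $q:=z-1$ is the forward difference. We write $u\preceq v$ for coefficientwise inequality. The tail sum of a power series $u$ is $\bar u=(u-u(1))/q$. It satisfies
\begin{equation}\label{tail}
\bar u_n=\sum_{k>n}u_k,\qquad \overline{uv}=\bar u\,v+u(1)\,\bar v .
\end{equation}
The letter $c$ denotes positive constants that may change from line to line. Square roots are principal.

A positive probability sequence $(w_n)_{n\ge0}$ is \emph{subexponential} if $w_{n+1}/w_n\to1$ and $(w^2)_n/w_n\to2$. Then $w^2\preceq cw$, and
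\begin{equation}\label{middle}
\lim_{N\to\infty}\ \sup_n\ \frac1{w_n}\sum_{N<k<n-N}w_kw_{n-k}=0 .
\end{equation}
Let $\cA$ be the space of complex power series with $\sup_n|u_n|/w_n<\infty$. Let $\ell^1(w)$ be the space of functions on $\{0,1,\dots\}$ with $\|g\|=\langle w,|g|\rangle<\infty$. Under an equivalent norm $\cA$ is a Banach algebra. It acts on $\ell^1(w)$, because
\begin{equation}\label{action}
\sum_kw_k\|z^kg\|=\langle w^2,|g|\rangle\le c\|g\| .
\end{equation}
The next lemma is a standard variant of a result of Chover, Ney and Wainger \cite{CNW}.

\begin{lemma}\label{lem-char}
Elements of $\cA$ with no common zero in the closed unit disc generate the unit ideal.
\end{lemma}
\begin{proof}
Let $\chi$ be a character and $\lambda=\chi(z)$. Since $1/w_n=e^{o(n)}$, we have $|\lambda|\le1$. By \eqref{middle}, the square of $\sum_{n>N}u_nz^n$ tends to zero in $\cA$. Hence $\chi(u)=\lim_N\sum_{n\le N}u_n\lambda^n=u(\lambda)$, and Gelfand's theorem applies.
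\end{proof}

\subsection{The $RG$-factorization}

Put $A(z)=\sum_kA_kz^k$. The following facts are due to Grassmann and Heyman \cite{GH} and Zhao \cite{Zh}; see also \cite[Section 4]{LLZ}. There are nonnegative matrices $\Psi_0$, $R_k\ge A_k$, $R_{0,k}$ and $G_k$, $k\ge1$, with $I-\Psi_0$ invertible and $\sum_kG_k$ substochastic, such that
\begin{equation}\label{RG}
I-A(z)=(I-R(z))S(z),\qquad S(z)=(I-\Psi_0)(I-G(z)).
\end{equation}
Here $R(z)=\sum_{k\ge1}R_kz^k$ and $G(z)=\sum_{k\ge1}G_kz^{-k}$. The level components of $\bpi$ satisfy
\begin{equation}\label{pirec}
\bpi_n^T=\bpi_0^TR_{0,n}+\sum_{k=1}^{n-1}\bpi_k^TR_{n-k},\qquad n\ge1 .
\end{equation}

We use two consequences. First, the inverse $S^{-1}$, as a formal series in $z^{-1}$, has bounded coefficients, since those of $(I-G(z))^{-1}$ are hitting probabilities of a strictly decreasing Markov additive process. Second, if some $A_k$ with $k\ge1$ is entrywise positive, then $R(1)$ has spectral radius less than one. Indeed, summing \eqref{pirec} shows that the positive vector $x=\sum_{n\ge1}\bpi_n$ satisfies $x^TR(1)\le x^T$ with strict inequality in some coordinate, and $R(1)$ is positive.

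\section{Uniqueness for Markov chains of $GI/G/1$-type}

In this section $w$ is nonincreasing and subexponential. In the two lemmas, $m\ge1$, $\psi$ is an absolutely summable power series with no zero in the closed unit disc, and $\phi=q^m\psi$ belongs to $\cA$. Let $T$ be the restriction of $z$ to
\[
\cK=\{g\in\ell^1(w):\phi g=0\}.
\]

\begin{lemma}\label{lem-spec}
The spectrum of $T$ is contained in $\{1\}$, and $\|T^{-n}\|\le c(1+n)^{p}$ for $n\ge0$, where $p=m+1$.
\end{lemma}
\begin{proof}
For $\lambda\ne1$, Lemma \ref{lem-char} applied to $z-\lambda$ and $\phi$ shows that $T-\lambda$ is invertible. For $|\lambda|<1$, the series $\phi_\lambda=(\phi-\phi(\lambda))/(z-\lambda)$ has coefficients $\sum_{k\ge0}\phi_{n+k+1}\lambda^k$. By monotonicity these are at most $cw_n/(1-|\lambda|)$ in modulus. On $\cK$ we have $(T-\lambda)^{-1}=-\phi_\lambda/\phi(\lambda)$, so its norm is at most $c(1-|\lambda|)^{-p}$. Cauchy's estimate for $(T-\lambda)^{-1}=\sum_n\lambda^nT^{-n-1}$ gives the result.
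\end{proof}

\begin{lemma}\label{lem-poly}
If $w_n\ge e^{-C\sqrt n}$ for large $n$, then every $g\in\cK$ is a polynomial.
\end{lemma}
\begin{proof}
Let $g\ne0$. By Lemma \ref{lem-spec}, $T^\zeta=\exp(\zeta\log T)$ is entire of zero exponential type. Put
\[
\nu(x)=\|T^xg\|,\qquad \sigma=\limsup_{x\to\infty}x^{-1/2}\log^+\nu(x).
\]
By \eqref{action}, $\sum_nw_n\nu(n)<\infty$, so $\sigma\le C$.

\emph{Step 1: a bound in the plane.} For $\varepsilon>0$, the function $T^\zeta g\,e^{-(\sigma+\varepsilon)\sqrt\zeta}(\zeta\pm i)^{-p}$ is bounded on the real line. By the Phragm\'en--Lindel\"of theorem for functions of zero exponential type \cite[Chapter 6]{Bo}, it is bounded in the upper, respectively lower, half-plane. For $\re\xi\ge0$ define
\[
E_n(\xi)=(1+\xi)^{-2p}\,T^{n+\xi^2}g .
\]
Then $E_n(\xi)e^{-(\sigma+\varepsilon)\xi}$ is bounded, and $\|E_n\|\le c\nu(n)$ on the imaginary axis by Lemma \ref{lem-spec}. Apply the maximum principle and let $\varepsilon\to0$:
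\begin{equation}\label{PL}
\|E_n(\xi)\|\le c\,\nu(n)e^{\sigma\re\xi},
\end{equation}
with $c$ independent of $n$. If $\sigma=0$, then $T^\zeta g$ is a polynomial in $\zeta$, and so is $g(n)=(T^ng)(0)$. This is the case covered by \cite{At}. We now suppose that $\sigma>0$ and derive a contradiction.

\emph{Step 2: regular growth.} We claim that $\nu(n)=e^{(\sigma+o(1))\sqrt n}$. This is an instance of the Ahlfors--Heins phenomenon \cite{AH}, and we prove it directly. Otherwise there is $\theta\in(0,1)$ with $\nu(n)\le e^{\theta^2\sigma\sqrt n}$ for infinitely many $n$. The subharmonic function
\[
v(\xi)=\log\frac{\|E_0(\xi)\|}{c\,\nu(0)}-\sigma\re\xi
\]
is nonpositive by \eqref{PL}. For large $n$ in the subsequence, Lemma \ref{lem-spec} gives $v\le-\gamma\sqrt n$ on $[\theta\sqrt n,\sqrt n]$, with a fixed $\gamma>0$. Let $\varpi$ be the harmonic measure of $[\theta,1]$ in the right half-plane slit along this segment. Then $v(\xi)\le-\gamma\sqrt n\,\varpi(\xi/\sqrt n)$. By Hopf's lemma, the derivative $\varpi'(0)$ along the real axis is positive. Letting $n\to\infty$ gives $v(\xi)\le-\gamma\varpi'(0)\xi$ for all $\xi>0$, contrary to the definition of $\sigma$.

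\emph{Step 3: a gain on short intervals.} If $\re\xi=\sqrt n$, then $\re\sqrt{n+\xi^2}\le\sqrt{2n}$. On this line, \eqref{PL} for $E_0$ and Step 2 give
\[
\|E_n(\xi)\|\le c(1+n)^pe^{\sigma\sqrt{2n}}\le c\,\nu(n)e^{\sigma\sqrt n/2},
\]
because $\sqrt2-1<1/2$. The three lines theorem and \eqref{PL} now yield
\begin{equation}\label{gain}
\frac{\nu(n+k)}{\nu(n)}\le c(1+k)^p\times\begin{cases}e^{\sigma\sqrt k/2},&0\le k\le n,\\ e^{\sigma\sqrt k},&k\ge0 .\end{cases}
\end{equation}

\emph{Step 4: inversion.} By Step 2, $w_n\le e^{-(\sigma-o(1))\sqrt n}$. The series $\psi$ is the $m$-fold tail sum of $\phi$, so $\sum_n|\psi_n|e^{\sigma'\sqrt n}<\infty$ for all $\sigma'<\sigma$. By the Wiener--Gelfand theorem, the same holds for $u=1/\psi$. For $N\ge m$, the series $\phi\sum_{k\le N}u_kz^k$ equals $q^m$ plus terms of degree greater than $N$, and it annihilates $T^Ng$. Using both parts of \eqref{gain}, we obtain
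\begin{align*}
\|T^Nq^mg\|&\le\sum_{k\le N}\ \sum_{l>N-k}|u_k|\,|\phi_l|\,\nu(N+k+l)\\
&\le c(1+N)^pe^{\sigma\sqrt N/2}\sum_{k\le N}|u_k|(1+k)^pe^{\sigma\sqrt k}\sum_l|\phi_l|\nu(l)\le e^{(\sigma/2+o(1))\sqrt N}.
\end{align*}
Summing $m$ times gives $\nu(N)\le e^{(\sigma/2+o(1))\sqrt N}$, which contradicts Step 2.
\end{proof}

\begin{theorem}\label{thm-unique}
Let $\mathbf\Phi$ be an irreducible and positive recurrent chain of $GI/G/1$-type. Suppose that, for a nonincreasing subexponential sequence $w$,
\[
c^{-1}w_k\le A_k(i,j)\le c\,w_k\quad\text{for all phases $i,j$ and all large $k$.}
\]
Suppose also that one of the following holds.
\begin{itemize}
\item[(a)] $A$ is not stochastic.
\item[(b)] $A$ is stochastic with invariant vector $\boldsymbol\alpha$, $\sum_k|k|A_k<\infty$, $\boldsymbol\alpha^T\sum_kkA_k\be<0$, and for some $C$ we have $w_n\ge e^{-C\sqrt n}$ for large $n$.
\end{itemize}
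Then every harmonic vector is constant. Hence the solutions of \eqref{poisson} are exactly the matrices $\widetilde X+\be\boldsymbol\beta^T$.
\end{theorem}
\begin{proof}
Let $f$ be harmonic. Subtract from $f(x)$ the expected value of $f$ at the first entrance to level $0$, starting from $x$. The difference $h$ vanishes on level $0$ and satisfies $Hh=h$, where $H=(A_{j-i})_{i,j\ge1}$. It suffices to prove $h=0$, since then $f$ is bounded and so constant by recurrence. Regard $h(n)$ as a vector indexed by the phases, and put $h(n)=0$ for $n\le0$. Its coordinates lie in $\ell^1(w)$, because $H|h|<\infty$.

Put $r=0$ in case (a) and $r=1$ in case (b). We first show that $q^r(I-A(z))^{-1}$ has absolutely summable coefficients. In case (a), the positive matrix $A$ has spectral radius less than one, and the Neumann series converges. In case (b), $|A(z)|<A$ entrywise for $|z|=1$, $z\ne1$. Hence $\det(I-A(z))$ vanishes on the unit circle only at $1$, and this zero is simple because the drift is nonzero. By the moment assumption, $\det(I-A(z))/q$ has absolutely summable coefficients. Wiener's lemma gives the assertion.

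Therefore $N=q^r(I-A(z))^{-1}(I-R(z))$ has absolutely summable coefficients, and $NS=q^rI$ by \eqref{RG}. Since $S^{-1}$ has bounded coefficients, we may multiply by it to get $N=q^rS^{-1}$. In particular, $N_k=0$ for $k>1$. By the monotonicity of $w$, the entries of
\[
\Theta:=q^r(I-R(z))=(I-A(z))N
\]
belong to $\cA$.

Let $g=Sh$. It vanishes for $n\le0$. By monotonicity again, the coordinates of $|S||h|$ lie in $\ell^1(w)$. Fubini's theorem therefore gives
\[
(\Theta g)(n)=\big(q^r(I-A(z))h\big)(n)=0,\qquad n\ge1 .
\]
Multiply by the adjugate of $\Theta$. Each coordinate of $g(1+\cdot)$ is then annihilated by $q^{rm}\psi\in\cA$, where $\psi=\det(I-R(z))$ has no zero in the closed disc.

In case (a), $\psi$ is invertible in $\cA$ by Lemma \ref{lem-char}. Hence $g=0$ and $h=S^{-1}g=0$.

In case (b), Lemma \ref{lem-poly} shows that $g$ is a polynomial on $n\ge1$. Suppose that its degree $d$ is positive. Then $\sum_nn^dw_n<\infty$ and $R_n=O(\bar w_n)$, so summation by parts gives $(I-R(z))qg=0$ on $n\ge1$. Thus $I-R(1)$ annihilates the leading coefficient of $qg$, which is impossible. Hence $g$ is bounded, and $h=S^{-1}g=O(n)$.

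The vector $t=\sum_kH^k\be$ of mean times to reach level $0$ is finite, and $H^kt\to0$. The mean downward jump is bounded over all states, so $t\ge c^{-1}n$ on level $n$. Consequently $|h|=|H^kh|\le cH^kt\to0$.
\end{proof}

\begin{remark}
Case (b) allows $w_n$ to be comparable with a Pareto density of finite mean, a lognormal density, or a Weibull density of shape at most $1/2$. It includes scalar chains with jumps of infinite variance, for which $\mathbb E_{\bpi}[\tau_i]=\infty$ and the uniqueness statement of \cite{LLZ} does not apply.
\end{remark}

\section{Non-uniqueness for Markov chains of $M/G/1$-type}

For a positive probability sequence $a$ of mean less than one, let
\begin{equation}\label{MG1}
P(i,j)=a_{j-(i-1)^+},\qquad i,j\ge0,
\end{equation}
where $a_n=0$ for $n<0$. This chain is irreducible, aperiodic and positive recurrent.

\begin{theorem}\label{thm-example}
Let $\omega(n)\to\infty$. There is a nonincreasing subexponential sequence $a$, with mean less than one and finite moments of all orders, such that
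\[
a_n\ge e^{-\omega(n)\sqrt n}\quad\text{for large }n
\]
and the harmonic vectors of \eqref{MG1} form an infinite-dimensional space. This chain satisfies $\mathbb E_{\bpi}[\tau_i]<\infty$.
\end{theorem}

We solve $(a-z)u=0$ by successive approximation. At each step we cancel the current error by adding rare jumps of length about $L$, and by placing correcting terms in the solution near $L,2L,\dots,ML$. The cancellation is a truncated Neumann series. It leaves a small error because $a-z$ contains the factor $q$, whose powers decay faster than geometrically on entire functions of order $1/2$.

\subsection{Weights and entire functions}

Put $\|u\|_C=\sum_{n\ge0}|u_n|e^{C\sqrt n}$. Let $\cR$ be the algebra of real power series for which all these norms are finite. It is closed under tail sums. By Gelfand's theorem, a series $u\succeq0$ in $\cR$ has spectral radius $u(1)$ in each norm. Thus $\sum_iu^i\in\cR$ if $u(1)<1$.

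\begin{lemma}\label{lem-weight}
If $1\le\omega(n)\to\infty$, there is a nonincreasing $w\in\cR$ with $w_n\ge e^{-\omega(n)\sqrt n}$, $w_{n+1}/w_n\to1$, $w^2\preceq cw$ and $\bar w^2\preceq c\bar w$. In particular, every element of $\cR$ is dominated by a multiple of such a sequence.
\end{lemma}
\begin{proof}
Let $w_n=e^{-Q(n)}$, where $Q(n)=\sqrt n\,\inf_{j\ge1}\omega(j)\max\{1,(n/j)^{1/4}\}$. Then $Q(n)/\sqrt n$ increases to infinity and $Q(n)/n^{3/4}$ is nonincreasing. For $1\le k\le n/2$,
\[
Q(n)-Q(n-k)\le\tfrac34k\,Q(n-k)/(n-k)\le\tfrac34Q(k).
\]
Hence $w_{n+1}/w_n\to1$, $w_{n-k}\le e^{3Q(k)/4}w_n$ and $\bar w_{n-k}\le e^{3Q(k)/4}\bar w_n$. Since $\bar w_k\le ce^{-7Q(k)/8}$, both convolution bounds follow.
\end{proof}

For an entire function $h$ and $d\in\{0,1\}$, put
\[
\|h\|_{C,d}=\sup_{\zeta\in\mathbb C}|h(\zeta)|\exp\big(d|\zeta|^{2/5}-C\re\sqrt\zeta\big).
\]
Let $\cE$ consist of the entire functions that are real on $\mathbb R$ and have $\|h\|_{C,1}<\infty$ for some $C$. For $k\ge0$ we have $\re\sqrt\zeta\le\re\sqrt{\zeta+k}\le\re\sqrt\zeta+\sqrt k$. Therefore $z^{-1}$ and $\cR$ act on $\cE$, the norm $\|z^nh\|_{C,0}$ is nondecreasing in $n$, and
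\[
\|uh\|_{C,d}\le\|u\|_{C+d}\|h\|_{C,d}.
\]
An example is the classical product
\begin{equation}\label{f0}
f_0(\zeta)=\prod_{j\ge1}\frac{\sinh(j^{-9/8}\sqrt\zeta)}{j^{-9/8}\sqrt\zeta}.
\end{equation}
Indeed, $|\sinh v/v|\le e^{\re v}\min\{1,1/|v|\}$ for $\re v\ge0$, so $|f_0(\zeta)|\le c\exp(c\re\sqrt\zeta-|\zeta|^{4/9}/c)$. All Taylor coefficients of $f_0$ are positive, so $(q^4f_0)(0)>0$.

\begin{lemma}\label{lem-cut}
For $\varepsilon\in(0,1)$ there are a constant $C_1>0$ and an entire function $\chi$, real on $\mathbb R$, such that
\[
\chi(0)=1,\qquad\|z^{-1}\chi\|_{C_1,0}\le\varepsilon,\qquad\|z^i\chi\|_{C_1,0}\le e^i\quad(i\ge0).
\]
\end{lemma}
\begin{proof}
Consider the real entire functions that tend to zero at $-\infty$ and have finite norm $\|\cdot\|_{C,0}$ for some $C$. We claim that, multiplied by $e^{-x^+/2}$, they are dense in $C_0(\mathbb R)$. They include $\int_{-b}^b\cosh(v\sqrt x)e^{-v^2/4s}\,dv$ for $b>0$ and $0<s<1/2$. As $b\to\infty$, these integrals converge to a positive multiple of $e^{sx}$ and are dominated by $ce^{sx^+}$. An annihilating measure thus has vanishing Laplace transform on $(0,1/2)$, and so is zero.

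Choose such a function $\chi_1$ with $|\chi_1(x)-(1-4|x|)^+|\le(\varepsilon/8)e^{x^+/2}$. The maximum of $|\chi_1|$ on $(-\infty,1/2]$ exceeds $1/2$ and is attained at some $x_0\in[-1/4,1/4]$. Put $\chi(x)=\chi_1(x+x_0)/\chi_1(x_0)$. Then $|\chi(x)|\le e^{x^+}$ on $\mathbb R$ and $|\chi|\le\varepsilon$ on $(-\infty,-1]$. Now apply the maximum principle in the right half-plane to the bounded functions $\chi(i+\xi^2)e^{-C_1\xi}$, $i\ge-1$.
\end{proof}

Let $J=\sum_{x\ge1}z^{-x}$. We use its powers only as nonnegative weights. The coefficient of $z^{-x}$ in $J^b$ is at most $x^{b-1}/(b-1)!$.

\begin{lemma}\label{lem-diff}
Let $u\in\cR$, $u\succeq0$. For $b,s\ge1$ and $0\le j\le s/2$, with $c$ depending only on $C$,
\begin{align}
\langle J^bu,|q^{2b+2}h|\rangle&\le\frac{c^b}{b!}\sum_nu_n\|z^nh\|_{C,0},\label{E1}\\
\langle J^{s+j}u,|q^{2s+2}h|\rangle&\le\frac{c^s}{(s!)^{1/4}}\|u\|_{C+1}\|h\|_{C,1}.\label{E2}
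\end{align}
\end{lemma}
\begin{proof}
Let $x,r\ge1$. On the circle $|\zeta+x|=r\sqrt x$ we have $\re\sqrt\zeta\le r$ and $|\zeta|^{2/5}\ge x^{2/5}-r$. Cauchy's estimate gives
\[
|h^{(r)}(-x)|\le e^{(C+1)r}x^{-r/2}e^{-dx^{2/5}}\|h\|_{C,d}.
\]
The value $(q^rh)(-x)$ is an average of $(z^rh)^{(r)}$ over $[-x-r,-x]$. Hence
\begin{equation}\label{pointwise}
|(q^rh)(-x)|\le c^rx^{-r/2}e^{-dx^{2/5}}\|h\|_{C,d}.
\end{equation}
Apply this to $z^nh$ and sum over $x$ and $n$. With $d=0$ we get \eqref{E1}. With $d=1$ we get \eqref{E2}, using $\sum_xx^{j-2}e^{-x^{2/5}}\le2c^j(j!)^{5/2}$, $(s+j)!\ge s!\,j!$ and $(j!)^2\le s!$.
\end{proof}

The bound \eqref{pointwise} is termwise. So dominated convergence applies to these sums when $h$ converges pointwise and $\|h\|_{C,1}$ stays bounded.

\subsection{The correction step}

A \emph{law} will mean a positive probability sequence $a\in\cR$. Given a law $a$ and $\delta>0$, put
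\begin{gather*}
\phi=a-z=q\psi,\qquad\psi=\bar a-1,\qquad\rho=1+\min\{\delta,1\},\\
\Omega=\frac1{(1-z/\rho)(1-a/\rho)},\qquad\Xi=\frac{(1+z)(1+a)(1+\bar a)}\delta,\qquad V=8(1+a)\Omega\,\Xi .
\end{gather*}
Note that $z\Omega\preceq\rho\Omega$ and $a\Omega\preceq\rho\Omega$. We measure the error of $f\in\cE$ by
\[
\Delta(a,f,\delta)=\cN_V(\phi f),\qquad\text{where}\quad\cN_u(h)=\sum_{b\ge1}\langle J^bu^b,|q^{2b+2}h|\rangle .
\]
By \eqref{E1}, $\Delta(a,f,\delta)$ is finite and tends to zero as $\delta\to\infty$. If $\delta\le1$, then $V_n\ge2^{-n}$. As $\phi f$ vanishes at $-\infty$, the term $b=1$ then gives
\begin{equation}\label{errorpoint}
|(\phi q^3f)(n)|\le2^n\Delta(a,f,\delta),\qquad n\ge0 .
\end{equation}

\begin{proposition}\label{prop-step}
Let $a$ be a law, $f\in\cE$ and $\delta,\hat\delta,\varepsilon,C_0>0$. There are $\hat f\in\cE$ and a positive $\eta\in\cR$ such that $\hat a=a+\eta-\eta(1)$ is a law and the following hold.
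\begin{itemize}
\item[(i)] $\eta$ is nonincreasing, $z\eta\preceq\rho\eta$, $a\eta\preceq\rho\eta$, $\eta^2\preceq2\delta\eta$, and $\Omega_n=o(\eta_n)$.
\item[(ii)] $\|\eta\|_{C_0}\le\varepsilon$ and $\langle\eta,|q^3f|\rangle\le\varepsilon$.
\item[(iii)] $\langle a+\eta/\delta,|q^3(\hat f-f)|\rangle\le\Delta(a,f,\delta)+\varepsilon$.
\item[(iv)] $\Delta(\hat a,\hat f,\hat\delta)\le\varepsilon$.
\end{itemize}
\end{proposition}
\begin{proof}
Enlarge $C_0$ so that $\|f\|_{C_0,1}<\infty$. Fix an integer $M\ge1$, to be chosen in Step 4, and let $L\to\infty$ through the perfect squares. Constants $c$ may depend on $M$, but not on $L$ or on summation indices. Put
\[
\kappa=e^{2(C_0+1)\sqrt L},\qquad Y=\frac{z^L}\kappa,\qquad t=\frac{1+z+\dots+z^{L-1}}\kappa,\qquad y=\Omega t .
\]
Then $t\preceq JY$ and $\bar t\preceq J^2Y$.

\emph{Step 1: the new jumps.} The series $\Gamma=1-\sqrt{1-y}$ has nonnegative coefficients, and
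\[
\Gamma\preceq\sum_{i\ge1}y^i,\qquad\Gamma(2-\Gamma)=y .
\]
The main part of $\eta$ is $\eta^\circ=\delta\Gamma$. It satisfies $(\eta^\circ)^2\preceq2\delta\eta^\circ$, $z\eta^\circ\preceq\rho\eta^\circ$ and $a\eta^\circ\preceq\rho\eta^\circ$. We add a much smaller part to make $\eta$ monotone.

Take a multiple $w^0\succeq\Omega$ of a sequence from Lemma \ref{lem-weight}, and let $w=\Omega w^0$. Since $w^0\preceq w\preceq cw^0$, we have $w^2\preceq cw$, $\bar w^2\preceq c\bar w$ and $w_n=o(\bar w_n)$. Also $zw\preceq\rho w$ and $aw\preceq\rho w$. Define
\[
\Lambda=\sum_{i\ge0}\frac{(L^5/\kappa)^i}{(i+1)^3}(1+z+\dots+z^{iL}),\qquad\eta^*=\frac\delta\kappa\,\overline{w\Lambda},\qquad\eta=\eta^\circ+\eta^* .
\]
We have $\Lambda^2\preceq cL\Lambda$, because
\[
\sum_{i+j=n}\frac{1+\min\{i,j\}}{(i+1)^3(j+1)^3}\le\frac c{(n+1)^3}.
\]
We have $\bar\Lambda\preceq cL\Lambda$, because $\Lambda$ is nonincreasing and $\Lambda_{n+L}\le(L^5/\kappa)\Lambda_n$. By \eqref{tail},
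\begin{equation}\label{pad1}
\bar w\Lambda\preceq\overline{w\Lambda}\preceq cL\,\bar w\Lambda .
\end{equation}
Moreover $\Omega^{i+1}\preceq c^iw$, and $t^i$ has mass $(L/\kappa)^i$ and degree at most $iL$. For large $L$ it follows that
\begin{equation}\label{pad2}
\Omega\sum_{i\ge0}y^i\preceq w\Lambda,\qquad\sum_{i\ge1}y^i\preceq L^{-3}w\Lambda .
\end{equation}
Since $(1-z)\eta^\circ=\delta\kappa^{-1}(1-z^L)\Omega/(2-\Gamma)$ and $(2-\Gamma)^{-1}\preceq\sum_{i\ge0}y^i$, we obtain
\[
\eta^\circ_n-\eta^\circ_{n-1}\le\delta\kappa^{-1}(w\Lambda)_n=\eta^*_{n-1}-\eta^*_n .
\]
Thus $\eta$ is nonincreasing. By \eqref{tail}, $u\,\overline{w\Lambda}\preceq\overline{uw\Lambda}\preceq\rho\,\overline{w\Lambda}$ for $u=z$ and $u=a$. By \eqref{pad1} and \eqref{pad2},
\[
\eta^\circ\eta^*\preceq cL^{-1}\eta^*,\qquad(\eta^*)^2\preceq cL^3\kappa^{-1}\eta^* .
\]
Also $\eta\succeq\delta\kappa^{-1}\bar w$. This proves (i) for large $L$.

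Finally, $\|t\|_{C_0}\le L\kappa^{-1/2}$ and $\|\Lambda\|_{C_0}\le c$, so $\|\eta\|_{C_0}\to0$. Hence (ii) holds and $\hat a$ is a law for large $L$.

\emph{Step 2: the new function.} Take $\chi$ from Lemma \ref{lem-cut}, with $e^{-2(C_0+1)(M+1)}$ in place of $\varepsilon$. Put
\[
g(\zeta)=f(\zeta)\chi(\zeta/L)^{\sqrt L},\qquad C=C_0+C_1 .
\]
Then $g\to f$ pointwise, and
\begin{equation}\label{gbounds}
\|g\|_{C,1}\le c,\qquad\|z^{-L}g\|_{C,0}\le c\kappa^{-M-1},\qquad\|z^{iL}g\|_{C,0}\le c\kappa^{i/2}\quad(i\ge0).
\end{equation}
The operator $Z=\delta^{-1}(2-\Gamma)\Omega^{-1}qY^{-1}$ is an approximate inverse of $\eta^\circ$, since $\eta^\circ Z=tqY^{-1}=1-z^{-L}$. Define
\[
\hat f=\sum_{k=0}^M(-\phi Z)^kg\in\cE .
\]
Telescoping gives
\begin{equation}\label{telescope}
(\hat a-z)\hat f=\phi(-\phi Z)^Mg+\Big\{\eta^\circ g+\kappa^{-1}Y^{-1}\phi\sum_{k<M}(-\phi Z)^kg+(\eta^*-\eta(1))\hat f\Big\}.
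\end{equation}

We need two kinds of estimate. For the first, let $0\le k\le M$ and $n=i+j\ne k$. The polynomial $t^i\bar t^j$ has mass at most $(L^2/\kappa)^n$ and degree at most $nL$. By \eqref{gbounds},
\begin{equation}\label{off}
\sum_l(t^i\bar t^j)_l\|z^lY^{-k}g\|_{C,0}\le L^{2n}\kappa^{k-n}\|z^{(n-k)L}g\|_{C,0}\le c\,\theta^{n+1},
\end{equation}
where $\theta=L^2\kappa^{-1/(2M+4)}\to0$.

For the second, introduce the norm
\[
[h]=\sup_{i\ge0}(L^7/\kappa)^i\|z^{iL}h\|_{C,0}.
\]
Let $\beta_n$ be the corresponding operator norm of $z^n$. It is nondecreasing and submultiplicative, with $1\le\beta_n\le e^{C\sqrt n}$ and $\beta_L\le\kappa L^{-7}$. For a power series put $[u]=\sum_n|u_n|\beta_n$. This is an algebra norm, and
\[
[u]\le\|u\|_C,\qquad[uh]\le[u][h],\qquad\langle|u|,|h|\rangle\le[u][h].
\]
From the definitions, \eqref{tail} and \eqref{pad1},
\begin{equation}\label{crude}
[t]+[\bar t]\le2L^{-5},\qquad[\Lambda]\le c,\qquad[\eta^*]+[\overline{\eta^*}]+\eta(1)\le cL^2/\kappa .
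\end{equation}
From \eqref{gbounds}, $[tg]\le L[Yg]\le cL\kappa^{-1/2}$ and $[Y^{-k}g]\le cL^{7k}$ for $0\le k\le M$. Also $[ZY]\le c$. Therefore $[(\phi Z)^kg]\le cL^{7k}$ and $[\hat f]\le cL^{7M}$. Since $\kappa$ grows faster than any power of $L$, the expression in braces in \eqref{telescope} tends to zero in the norm $[\,\cdot\,]$.

\emph{Step 3: proof of (iii).} The quantities
\[
\langle a,|q^3(g-f)|\rangle,\qquad\langle\eta,|q^3f|\rangle,\qquad\langle\eta^\circ,|q^3g|\rangle,\qquad\langle\eta^*,|q^3\hat f|\rangle
\]
tend to zero, by dominated convergence, Step 1, \eqref{off} and \eqref{crude} respectively. It remains to estimate the terms of $\hat f$ with $1\le k\le M$. For these,
\[
q^3(\phi Z)^kg=u\,q^{2k+2}Y^{-k}\phi g,\qquad|u|\preceq2^k(1-y)^{-k}\,\Xi^k .
\]
Since $a+\eta^\circ/\delta\preceq(1+a)(1-y)^{-1}$ and $\binom{k+i}{i}\le2^{k+i}$,
\[
\langle a+\eta^\circ/\delta,|q^3(\phi Z)^kg|\rangle\le\sum_{i\ge0}2^{2k+i}\big\langle(1+a)\,\Xi^k\Omega^it^i,|q^{2k+2}Y^{-k}\phi g|\big\rangle .
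\]
By \eqref{off}, the terms with $i\ne k$ sum to $O(\theta)$. Since $t^kY^{-k}\preceq J^k$, the term $i=k$ is at most $\langle J^kV^k,|q^{2k+2}\phi g|\rangle$. This converges to the $k$th term of $\Delta(a,f,\delta)$. Summing over $k$ proves (iii) for large $L$.

\emph{Step 4: proof of (iv).} Let $\hat\rho$ and $\hat V$ correspond to $(\hat a,\hat\delta)$. Call a nonnegative series \emph{tame} if, for large $L$, it is dominated by
\[
U=W\sum_{i\ge0}(Wt)^i
\]
for some $W\in\cR$, $W\succeq1$, depending only on $a,\delta,\hat\delta$. Sums and products of tame series are tame, and so are $t$, $(1-y)^{-1}$ and $\eta^\circ$. With $\Omega_1=(1-a/\hat\rho)^{-1}$,
\[
\big(1-(a+\eta^\circ)/\hat\rho\big)^{-1}\preceq\Omega_1\sum_{i\ge0}\big((1+\delta\Omega_1)y\big)^i,
\]
so this series is tame as well. By \eqref{tail},
\[
\overline{\eta^\circ}\preceq2\delta\,\bar y(1-y)^{-1},\qquad\bar y=\bar\Omega t+\Omega(1)\bar t .
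\]
The formula for $\hat V$ is increasing in $\hat a$, and $\hat a\preceq a+\eta^\circ+\eta^*$. By \eqref{crude} and a Neumann series, omitting $\eta^*$ from this formula changes it by $O(L^2/\kappa)$ in the norm $[\,\cdot\,]$. Hence, for a suitable $W$,
\[
\hat V\preceq(1+\bar t)U+U',\qquad U'\succeq0,\qquad[U']\le cL^2/\kappa,\qquad[U]\le c .
\]
Enlarge $W$ so that also $2(1-y)^{-1}\Xi\preceq U$.

By \eqref{E1}, for nonnegative $u,u'$,
\[
\cN_u(h)\le e^{c[u]}[h],\qquad\cN_{u+u'}(h)\le\cN_u(h)+c[u']e^{c[u]+c[u']}[h].
\]
Thus both the braces in \eqref{telescope} and $U'$ contribute $o(1)$. We obtain
\begin{align*}
\Delta(\hat a,\hat f,\hat\delta)&\le\cN_{(1+\bar t)U}\big(\phi(\phi Z)^Mg\big)+o(1)\\
&\le\sum_{b\ge1}\big\langle J^b(1+\bar t)^bU^{b+M},|q^{2b+2M+2}Y^{-M}\phi g|\big\rangle+o(1)\\
&\le\sum_{b\ge1}\sum_{j=0}^b\sum_{i\ge0}\big\langle J^b(4W)^{b+M+i}t^i\bar t^j,|q^{2b+2M+2}Y^{-M}\phi g|\big\rangle+o(1).
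\end{align*}
By \eqref{E1} and \eqref{off}, a term with $i+j\ne M$ is at most $c^{b+i}\theta^{i+j+1}/b!$. These terms sum to $O(\theta)$.

If $i+j=M$, put $s=b+M$. Then $j\le\min\{b,M\}\le s/2$ and $t^i\bar t^jY^{-M}\preceq J^{M+j}$. So the term is at most
\[
\big\langle J^{s+j}(4W)^{2s},|q^{2s+2}\phi g|\big\rangle .
\]
By \eqref{E2} and dominated convergence, the sum of these bounds converges to the same sum with $f$ in place of $g$. Now apply \eqref{E2} to $\phi f$, with $C_0$ in place of $C$:
\[
\limsup_{L\to\infty}\Delta(\hat a,\hat f,\hat\delta)\le\sum_{s>M}\frac{s\,c_*^s}{(s!)^{1/4}} .
\]
Here $c_*$ depends only on $a$, $f$, $W$ and $C_0$, and so not on $M$. Choose $M$ to make the right side less than $\varepsilon$, and then take $L$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm-example}}

We may assume $\omega\ge2$. Take $w$ from Lemma \ref{lem-weight} applied to $\omega/2$. Let $a^{(0)}$ be the law with $a^{(0)}_n=\gamma w_n$ for $n\ge1$, where $\gamma>0$ is so small that the mean is at most $1/8$. Let $f_0$ be given by \eqref{f0}. Choose $\varepsilon\in(0,1/8)$ with
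\begin{equation}\label{epschoice}
4\varepsilon/a^{(0)}_1<(q^4f_0)(0),
\end{equation}
and put $\varepsilon_k=2^{-k}\varepsilon$. Choose $\delta_1$ so large that $\Delta(a^{(0)},f_0,\delta_1)\le\varepsilon_1$, and let $\delta_k=2^{-k}$ for $k\ge2$.

For $k\ge1$, apply Proposition \ref{prop-step} to $a^{(k-1)}$ and $f_{k-1}$, with
\[
(\delta,\hat\delta,\varepsilon,C_0)\ \text{ replaced by }\ (\delta_k,\delta_{k+1},\varepsilon_{k+1},k).
\]
Call the results $\eta^{(k)}$, $a^{(k)}$ and $f_k$. By (ii), $a^{(k)}$ converges to a law $a$, and all these laws have mean at most $1/4$. In particular $a_0\ge3/4$. For $n\ge1$ we have $a_n=a_n^{(0)}+\sum_k\eta_n^{(k)}$. Hence $a$ is nonincreasing and obeys the required lower bound. Since $a\in\cR$, all its moments are finite.

\emph{The law $a$ is subexponential.} Fix $k\ge1$. We have $a\preceq a^{(k)}+\sum_{j>k}\eta^{(j)}$, and for $j>k$,
\[
a^{(k)}+\eta^{(k+1)}+\dots+\eta^{(j-1)}\preceq a^{(j-1)}+\varepsilon_k .
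\]
By (i),
\[
za\preceq za^{(k)}+(1+\delta_{k+1})\sum_{j>k}\eta^{(j)},\qquad a^2\preceq(a^{(k)})^2+(2+2\varepsilon_k+4\delta_{k+1})\sum_{j>k}\eta^{(j)} .
\]
Both $za^{(k)}$ and $(a^{(k)})^2$ are dominated by $4\Omega$, where $\Omega$ is the series used at step $k+1$. By (i), their coefficients are $o(a_n)$. Letting $k\to\infty$ gives
\[
\limsup_n a_{n-1}/a_n\le1,\qquad\limsup_n\,(a^2)_n/a_n\le2 .
\]
Monotonicity gives $a_{n-1}/a_n\to1$, and then Fatou's lemma gives $\liminf_n(a^2)_n/a_n\ge2$.

\emph{A non-constant solution.} Put $u_k=q^3f_k$. By (iii) and (iv),
\begin{equation}\label{increments}
\langle a^{(k-1)}+\eta^{(k)}/\delta_k,|u_k-u_{k-1}|\rangle\le2\varepsilon_k .
\end{equation}
Hence $u_k$ converges pointwise on $\{0,1,\dots\}$ to some $u$, and $|u(n)-u_0(n)|\le2\varepsilon/a_1^{(0)}$ for $n=0,1$. By \eqref{epschoice}, $u(1)\ne u(0)$.

Let $b^{(k)}=a^{(0)}+\eta^{(1)}+\dots+\eta^{(k)}$. It differs from $a^{(k)}$ only in its constant term, by a convergent sequence, and $b^{(k)}\preceq2a^{(k)}$. Also $zb^{(k)}\preceq cb^{(k)}$ with $c\ge2$ independent of $k$. For $n\ge0$ and $k\ge2$, \eqref{increments} and (ii) give
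\[
\sum_j\big|b_j^{(k)}u_k(n+j)-b_j^{(k-1)}u_{k-1}(n+j)\big|\le c^n\big(\langle b^{(k)},|u_k-u_{k-1}|\rangle+\langle\eta^{(k)},|u_{k-1}|\rangle\big)\le5c^n\varepsilon_k .
\]
Thus $u\in\ell^1(a)$ and $(a^{(k)}-z)u_k\to(a-z)u$ pointwise. By \eqref{errorpoint} and (iv), $(a-z)u=0$.

\emph{The dimension is infinite.} Lemma \ref{lem-spec} applies with $w=a$, $m=1$ and $\psi=\bar a-1$, because $\bar a(1)\le1/4$. If $\cK$ were finite-dimensional, $q$ would be nilpotent on it, and $u$ would be a polynomial. Comparing leading coefficients in $\psi(qu)=0$ would then give $qu=0$, which is false. So $\cK$ is infinite-dimensional. The harmonic vectors of \eqref{MG1} are the real $h\in\cK$ with $h(0)=h(1)$, and they too form an infinite-dimensional space.

Finally, $\mathbb E_i[\tau_0]=i/(1-\bar a(1))$ for $i\ge1$, and $\bpi$ has a finite mean because $a$ has a finite second moment. Hence $\mathbb E_{\bpi}[\tau_0]<\infty$, and the same holds for every state by irreducibility. \qed

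\medskip
Theorems \ref{thm-unique} and \ref{thm-example} combine as follows.

\begin{corollary}\label{cor}
Let $\omega$ be positive and nondecreasing. Consider the chains \eqref{MG1} for which $a$ is nonincreasing and subexponential, has mean less than one, and satisfies $a_n\ge e^{-\omega(n)\sqrt n}$ for large $n$. The solution of \eqref{poisson} is unique up to $\be\boldsymbol\beta^T$ for all of these chains if and only if $\omega$ is bounded.
\end{corollary}

\begin{remark}
Modify the chain of Theorem \ref{thm-example} so that at each step it is sent to $0$ with a fixed probability in $(0,1)$. This gives a chain of the form in \cite[Example 5.2]{LLZ}. By Theorem \ref{thm-unique}(a), all its harmonic vectors are constant, however small that probability is.
\end{remark}

\section{Concluding remarks}

For chains of $GI/G/1$-type with monotone subexponential upward jumps, we have found when a lower bound on the jump probabilities makes the integrability restriction of \cite{LLZ} unnecessary. With negative customers no lower bound is needed. Without them, the exact requirement is of order $e^{-C\sqrt n}$.

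Corollary \ref{cor} concerns classes of laws. It does not say that uniqueness fails for every law that decays faster, such as a Weibull law of shape greater than $1/2$. A criterion for an individual law remains open. We have also not determined the threshold without monotonicity, or whether the law in Theorem \ref{thm-example} can be chosen to be mixed Poisson, as it is for the embedded chain of an $M/G/1$ queue.

\end{document}
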